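# Minimax Estimation of Normalizing Constants at Every Temperature and Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations of $f$ are needed to estimate $\log\int_{[0,1]^d}e^{-\lambda f}$ within $\varepsilon$, when $f$ lies in the unit ball of a Matérn-$\nu$ reproducing kernel Hilbert space (RKHS). Cai and Scarlett (2024) posed this problem and left polynomial gaps between their upper and lower bounds, with and without noise. We close these gaps. For noise level $\sigma$ and fixed confidence, the query complexity is
$$
\Theta\Big(m+\sigma^2m^{1+2\nu/d}+\frac{\sigma^2\lambda^2}{\varepsilon^2}\Big),\qquad\text{where}\quad \lambda m^{-\nu/d}=\log\big(1+(e^\varepsilon-1)m\big).
$$
This holds for all $\lambda$ and $\sigma$ and all nontrivial $\varepsilon$, with constants depending only on $\nu$ and $d$. In particular, the quadrature rate survives up to a critical inverse temperature, where it gives way abruptly to the optimization rate. The algorithm refines its mesh according to an estimated Gibbs measure and searches for narrow peaks with sequential tests. We also show that non-adaptive designs can need polynomially more queries.

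## 1 INTRODUCTION

Normalizing constants appear as marginal likelihoods in Bayesian inference and as partition functions of energy-based models. When the energy is computed by a simulator or measured in an experiment, evaluations are expensive and may be noisy. Given an energy $f$ on $D=[0,1]^d$ and an inverse temperature $\lambda>0$, the quantity of interest is
$$
Z=\int_D e^{-\lambda f(x)}\,dx .
$$
We measure an estimate by
$$
\mathrm{Err}(\widehat Z)=|\log\widehat Z-\log Z|,
$$
which is equivalent to the relative error when either is small. For small $\lambda$ the task is essentially to integrate $f$. For large $\lambda$ it is essentially to find the minimum value of $f$.

Cai and Scarlett (2024) introduced the kernelized version, in which $f$ has bounded Matérn-$\nu$ RKHS norm. Write $\theta=\nu/d$. For $T$ queries they prove a lower bound of order $\lambda(T^{-1-\theta}+\sigma T^{-1/2})$, which is $\lambda$ times the quadrature rate. When $\lambda$ grows polynomially in $T$, their upper bounds exceed this by $\sqrt T$ without noise, and by about $T^{d/(4\nu+2d)}$ with constant noise. They leave open whether better algorithms exist. This is the first question we address.

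*1. Can the quadrature rate be attained when $\lambda$ grows with the budget?*

For very large $\lambda$ the answer must be negative, because optimization is harder than quadrature. A complete solution has to locate the change.

*2. What is the minimax rate at an arbitrary temperature and noise level?*

We resolve both questions. Our contributions are the following.

- We give a three-round estimator (Algorithm 1) whose error is a second-order quantity under the Gibbs measure. Its mesh adapts to that measure, which removes the $\sqrt T$ loss. It allows any sub-Gaussian noise of unknown law.
- We add a sequential screening step (Algorithm 2) and prove a matching lower bound. Together they determine the query complexity up to constant factors (Theorem 5.2).
- We show that the transition is abrupt (Corollary 5.3). Under constant noise, multiplying $\lambda$ by a constant can raise the minimax error from a negative power of $T$ to order $\log T$.
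- We prove a polynomial separation between adaptive and non-adaptive designs (Theorem 4.5).

**Table 1.** Error after $T$ queries when $\lambda=T^\beta$, with $\beta_*=\nu/(2\nu+d)$. The earlier bounds concern relative error. Those marked † cover only part of the stated range.

| Noise | Range | Cai and Scarlett, lower | Cai and Scarlett, upper | This paper |
|---|---|---|---|---|
| $\sigma=0$ | $0<\beta\le\theta$ | $\lambda T^{-\theta-1}$ | $\lambda T^{-\theta-1/2}$ | $\Theta(\lambda T^{-\theta-1})$ |
| $\sigma=0$ | $\beta>\theta$ | $\lambda T^{-\theta-1}$ † | none | $\Theta(\lambda T^{-\theta})$ |
| $\sigma=T^{-1/2}$ | $0<\beta<\beta_*$ | $\lambda T^{-1}$ | $\widetilde O(\lambda T^{-1/2-\beta_*})$ | $\Theta(\lambda T^{-1})$ |
| $\sigma=1$ | $0<\beta<\beta_*$ | $\lambda T^{-1/2}$ | $\widetilde O(\lambda T^{-\beta_*})$ | $\Theta(\lambda T^{-1/2})$ |
| $\sigma=1$ | $\beta>\beta_*$ | $\lambda T^{-1/2}$ † | none | $\Theta(\lambda T^{-\beta_*})$ |

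## 2 RELATED WORK

**Normalizing constants of smooth energies.** The closest work is Cai and Scarlett (2024). They fit a surrogate on a non-adaptive design, correct it by importance sampling, and control the correction through the sup-norm error of the surrogate. Holzmüller and Bach (2023) earlier combined approximation with importance sampling for functions with bounded derivatives and exact evaluations. They also identified a low-temperature regime that is as hard as optimization. Their class does not have the gap between $L^2$ and $L^\infty$ approximation rates that an RKHS ball has. Ge et al. (2020) study the different problem of dimension dependence for log-concave densities.

**Quadrature and optimization.** Randomized quadrature and lower bounds by hidden bumps go back to Bakhvalov (1959); see Novak (1988). With noise, the quadrature rate is $T^{-1-\theta}+\sigma T^{-1/2}$ (Plaskota, 1996; Cai et al., 2023). The optimization rate is $T^{-\theta}$ without noise (Bull, 2011), and $\widetilde\Theta(T^{-\beta_*})$ with constant noise (Scarlett et al., 2017; Vakili et al., 2021).

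**Adaptive designs.** Our algorithms combine several known ideas. Helin et al. (2023) use posterior-weighted $L^2$ error to design surrogates. In KL-regularized reinforcement learning, a Gibbs policy is charged only for squared reward error under its own distribution, and online data remove the coverage factor (Zhao et al., 2025; Wu et al., 2025). Our splitting rule is of the type introduced by Birman and Solomyak (1967). We also use the Poisson estimator of an exponential (Wagner, 1987; Beskos et al., 2006), sequential thresholding (Haupt et al., 2011; Malloy and Nowak, 2014), and median elimination (Even-Dar et al., 2006).

## 3 PRELIMINARY

Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\nu$ and $d$ unless stated otherwise.

### 3.1 Query Model

Let $s=\nu+d/2$. For a cube $Q$, let $|f|_{s,Q}$ be the Sobolev seminorm. For integer $s$, its square is $\sum_{|\alpha|=s}\|\partial^\alpha f\|_{L^2(Q)}^2$. Otherwise its square is
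$$
\sum_{|\alpha|=\lfloor s\rfloor}\iint_{Q\times Q}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|^2}{|x-y|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dy .
$$
Set $\|f\|_{H^s}^2=\sum_{|\alpha|<s}\|\partial^\alpha f\|_{L^2(D)}^2+|f|_{s,D}^2$.

**Assumption 3.1 (Smoothness).** $\|f\|_{H^s}\le1$.

The Matérn-$\nu$ RKHS on $D$ is $H^s(D)$ with an equivalent norm (see Kanagawa et al., 2018). A ball of radius $B$ reduces to the unit ball by replacing $(\lambda,\sigma)$ with $(B\lambda,\sigma/B)$. For constant $B$ this changes the complexity (2) below by a constant factor, so our results also hold for the RKHS ball with any fixed length scale.

**Assumption 3.2 (Noise).** A query at $x$ returns $f(x)+\xi$. Given the past, the law of $\xi$ depends only on $x$, and $\mathbb E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$.

The learner knows $\nu,d,\lambda,\sigma$. Our lower bounds use only $\mathcal N(0,\sigma^2)$ noise. We count queries, so integrating or sampling a known surrogate is free.

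**Definition 3.3 (Query complexity).** $N(\varepsilon,\delta)$ is the least $T$ such that some randomized adaptive algorithm with at most $T$ queries has $\mathbb P(\mathrm{Err}(\widehat Z)\le\varepsilon)\ge1-\delta$ whenever Assumptions 3.1 and 3.2 hold.

**Definition 3.4 (Critical resolution).** Let $m=m(\varepsilon)$ be the unique positive solution of
$$
a:=\lambda m^{-\theta}=\log\big(1+(e^\varepsilon-1)m\big), \tag{1}
$$
and put
$$
\Psi(\varepsilon)=m+\sigma^2m^{1+2\theta}+\sigma^2\lambda^2/\varepsilon^2 . \tag{2}
$$

To interpret (1), consider a peak of $-\lambda f$ with volume $1/m$. Smoothness allows it a height of order $\lambda m^{-\theta}$. The right side is the height at which it changes $\log Z$ by $\varepsilon$.

Throughout, $0<\varepsilon\le c_0\lambda$ for a small constant $c_0$. Some such restriction is needed, since $|\log Z|\lesssim\lambda$ is known without any query.

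We work with $g=-\lambda f$, which has norm at most $\lambda$ and is observed at noise level $\tau=\lambda\sigma$. Write $\Lambda(g)=\log\int_De^g$, and let $P$ be the Gibbs measure, with density $e^g/Z$. In this notation,
$$
\Psi(\varepsilon)=m+\tau^2m/a^2+\tau^2/\varepsilon^2 .
$$

### 3.2 Local Interpolation

Level $j$ consists of the $2^{dj}$ dyadic cubes of side $2^{-j}$. Write $|Q|$ for volume and $\|\cdot\|_Q$ for the sup norm on $Q$.

Let $\Pi$ be the polynomials of degree at most $\lceil s\rceil-1$ in each variable. Fix a tensor grid of $q=\lceil s\rceil^d$ interior nodes of $D$. Let $I_Q$ be interpolation onto $\Pi$ at the copy of this grid in $Q$. Its Lebesgue constant $L$ does not depend on $Q$. Define
$$
b(Q)=(1+L)\min_{p\in\Pi}\|g-p\|_Q,\qquad \omega(Q)=|g|_{s,Q}^2/\lambda^2 .
$$
The function $b$ is monotone under inclusion. Also $\omega(D)\le1$, and $\sum_R\omega(R)\le\omega(Q)$ for non-overlapping cubes $R\subseteq Q$. Lemma A.1 gives
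$$
\|g-I_Qg\|_Q\le b(Q)\le C_0\lambda|Q|^\theta\sqrt{\omega(Q)} . \tag{3}
$$

We use two subroutines, constructed in Lemma A.2. Each call makes $O(1+\tau^2/\eta^2)$ fresh queries in expectation, and its guarantee holds conditionally on the past.

- $\mathrm{Fit}(Q,\eta)$, for $\eta>0$, returns $p\in\Pi$ with $\|p-I_Qg\|_Q\le\eta\zeta$, where $\zeta\ge0$ and $\mathbb Ee^{\zeta^2}\le2$.
- $\mathrm{Exp}(x,\eta)$, for $0<\eta\le1$, returns $Y$ with $\mathbb EY=e^{g(x)}$ and $\mathbb EY^2\le e^{2g(x)+\eta^2}$.

## 4 HIGH-ACCURACY ESTIMATION WITH GIBBS REFINEMENT

This section gives an estimator that is optimal when $\varepsilon^2m\le1$, followed by lower bounds for all parameters.

### 4.1 Algorithm and Upper Bound

On a uniform mesh, the interpolation error may be concentrated in one cell, and that cell may carry most of the Gibbs mass. Algorithm 1 uses a first surrogate to locate the mass. It then splits cells until each is either light or small.

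> **Algorithm 1: Gibbs-Refined Importance Sampling**
>
> **Require:** an integer $n$, a partition $\mathcal P$ of $D$ into at most $n$ dyadic cubes, and $\eta\in(0,1]$.
>
> 1. Let $g_1=\mathrm{Fit}(Q,\eta)$ on each $Q\in\mathcal P$. Let $P_1$ have density $e^{g_1}/Z_1$, where $Z_1=\int e^{g_1}$.
> 2. Give the cubes of $\mathcal P$ depth $0$. While some current cube $R$ of depth $i$ has $P_1(R)>4^{\nu i}/n$, replace it by its $2^d$ children. Call the final partition $\mathcal R$.
> 3. Let $g_2=\mathrm{Fit}(R,\eta)$ on each $R\in\mathcal R$. Let $P_2$ have density $e^{g_2}/Z_2$, where $Z_2=\int e^{g_2}$.
> 4. Draw $x_1,\dots,x_n$ independently from $P_2$, and let $Y_j=\mathrm{Exp}(x_j,\eta)$.
> 5. **Return** $\widehat Z=\frac{Z_2}{n}\sum_jY_je^{-g_2(x_j)}$.

**Theorem 4.1 (Error of Algorithm 1).** Algorithm 1 makes $O(n(1+\tau^2/\eta^2))$ queries in expectation. Suppose every $Q\in\mathcal P$ has $|Q|\le v$ and $b(Q)\le u$. Put
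$$
U=C_0\lambda v^\theta,\qquad \rho=U^2e^{4u}/n .
$$
If $\rho\le1$, then with probability at least $0.9$,
$$
|\widehat Z/Z-1|^2\le C_1(\eta^2+\rho)/n .
$$

**Proof sketch.** The variance of the importance weights is controlled by $\mathbb E_P[\cosh(g-g_2)-1]$, which is of second order in the surrogate error. The splitting rule creates $O(n)$ cells and ensures $P_1(R)b(R)^2\le U^2\omega(R)/n$. Since $\sum_R\omega(R)\le1$, the weighted squared error gains a factor $1/n$ over the sup-norm bound $U^2$. Appendix B has the full proof.

**Corollary 4.2.** If $\varepsilon^2m\le1$, then $O(m+\tau^2/\varepsilon^2)$ expected queries suffice for error $\varepsilon$ with probability $0.9$.

**Remark 4.3 (Comparison with earlier upper bounds).** Steps 2 and 3 recover the missing $\sqrt T$ in the noiseless case. With noise, the correction of Cai and Scarlett (2024) exponentiates single observations, which multiplies its second moment by $e^{\tau^2}$. Averaging first avoids this. The Poisson estimator then removes the bias without knowledge of the noise law.

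### 4.2 Lower Bound Analysis

**Theorem 4.4 (Lower bound).** For $\delta\le1/8$,
$$
N(\varepsilon,\delta)\gtrsim m+\big(\sigma^2m^{1+2\theta}+\sigma^2\lambda^2/\varepsilon^2\big)\log(1/\delta).
$$

**Proof sketch.**

- *Step 1:* By (1), a peak in any one of $\Theta(m)$ cells can change $\Lambda$ by more than $2\varepsilon$.
- *Step 2:* Under $g=0$, a correct algorithm must query every cell often enough to exclude this peak. This gives the first two terms.
- *Step 3:* Comparing $g=0$ with $g=3\varepsilon$ gives the third.

Call an algorithm *non-adaptive* if its query points, possibly random, are chosen before any response is seen.

**Theorem 4.5 (Adaptivity is necessary).** Let $\varepsilon\le1\le c_0\lambda$ and $m_1=m(1)\asymp(\lambda/\log\lambda)^{1/\theta}$. A non-adaptive algorithm with error at most $\varepsilon$ with probability $7/8$ needs
$$
T\gtrsim(m_1\lambda/\varepsilon)^{1/(1+\theta)}+m_1\sigma^2\lambda^2/\varepsilon^2 .
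$$

**Remark 4.6 (Size of the separation).** Take $\sigma=1$ and $\varepsilon=m_1^{-1/2}$. Then $m\asymp m_1$, so $O(\lambda^2m_1)$ adaptive queries suffice by Theorem 5.2 below. A non-adaptive design needs $\Omega(\lambda^2m_1^2)$.

## 5 LOW-TEMPERATURE ESTIMATION WITH SEQUENTIAL SCREENING

Suppose $m^{-1/2}<\varepsilon\le1$. Fitting $m$ cells at unit noise costs $m\tau^2$ queries, whereas the middle term of $\Psi$ is of order $m\tau^2/\log^2m$. We therefore want a mesh with about $m/\log^2m$ cells. Such a mesh can hide peaks that matter, but the norm constraint allows only a few of them. Algorithm 2 finds the cells that contain them.

> **Algorithm 2: Sequential Screening**
>
> **Require:** levels $J_0\le J$ with $J\ge1$, and a tolerance $t>0$. Let $K$ be a large constant and $t_i=2^{-i/4}t$.
>
> 1. For each $0\le i<J-J_0$ and each cube $Q$ of level $J-i$, with parent $Q^+$, run tests $j=1,\dots,dJ$, stopping at the first failure:
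>    - Set $\eta=t_i/(8\sqrt{K(i+j)})$.
>    - The test passes if $\|\mathrm{Fit}(Q,\eta)-\mathrm{Fit}(Q^+,\eta)\|_Q>t_i/2$.
> 2. Flag each cube that passes all $dJ$ tests.
> 3. **Return** the partition $\mathcal P$ obtained from level $J_0$ by subdividing down to level $J$ every cube that contains a flagged cube.

**Lemma 5.1 (Screening).** Suppose $C_0\lambda2^{-\nu J}\le t$, and let $W=2^{(d+2\nu+1)(J-J_0)}$. Algorithm 2 makes
$$
O\big((2^{dJ}+J^2W)(1+\tau^2/t^2)\big)
$$
queries in expectation, and $\mathbb E|\mathcal P|\le2^{dJ_0}+O(W)$. With probability at least $0.99$, every $Q\in\mathcal P$ has $b(Q)\le C_2t$, where $C_2=8(1+L)$.

**Theorem 5.2 (Minimax query complexity).** For all $\lambda>0$, $\sigma\ge0$, $0<\varepsilon\le c_0\lambda$ and $\delta\le1/8$,
$$
N(\varepsilon,\delta)\lesssim\Psi(\varepsilon)\log(1/\delta).
$$
Together with Theorem 4.4, this gives
$$
N(\varepsilon,1/8)\asymp m+\sigma^2m^{1+2\nu/d}+\sigma^2\lambda^2/\varepsilon^2 .
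$$

**Proof sketch.** Corollary 4.2 covers $\varepsilon\le m^{-1/2}$. For larger $\varepsilon\le1$, we screen with $t\asymp\log m$ and run Algorithm 1 on the resulting partition. Between $\varepsilon=1$ and $\varepsilon\asymp\log\lambda$, the function $\Psi$ changes only by a constant factor. Beyond that, it suffices to estimate $\max g$. Appendix C has the full proof.

We now express the result in terms of the budget. Fix $\delta\le1/8$, let $\varepsilon^*(T)=\inf\{\varepsilon:N(\varepsilon,\delta)\le T\}$, and define
$$
r=\min\big\{T,\ (T/\sigma^2)^{1/(1+2\theta)}\big\},\qquad E(x)=\log\Big(1+\frac{e^{\lambda x^{-\theta}}-1}{x}\Big).
$$

**Corollary 5.3 (Minimax error).** Let constants also depend on $\delta$, and suppose $r$ exceeds a large constant. Then
$$
\max\{E(Cr),\ c\lambda\sigma/\sqrt T\}\le\varepsilon^*(T)\le\max\{E(cr),\ C\lambda\sigma/\sqrt T\}.
$$
In particular, for suitable constants $c'$ and $C'$:

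1. If $\lambda\le r^\theta$, then $\varepsilon^*(T)\asymp\lambda(T^{-1-\theta}+\sigma T^{-1/2})$.
2. If $\lambda\ge C'r^\theta\log r$, then $\varepsilon^*(T)\asymp\lambda r^{-\theta}$.
3. If $\sigma\ge T^{-\theta}$ and $\lambda\le c'r^\theta\log r$, then $\varepsilon^*(T)\asymp\lambda\sigma T^{-1/2}$.

**Remark 5.4 (The transition).** Suppose $\sigma\ge T^{-\theta}$. As $\lambda$ crosses a constant-factor window around $r^\theta\log r$, the error rises from order $r^{-1/2}\log r$ to order $\log r$. The quadrature lower bound is tight below this window. Above it, no algorithm can estimate $Z$ within a constant factor.

**Remark 5.5 (Confidence).** The factor $\log(1/\delta)$ in Theorem 5.2 is optimal whenever a noise term dominates $\Psi$, for example when $\sigma\asymp1$. We do not claim that it is optimal on the term $m$.

## 6 CONCLUSION

We determined the query complexity of normalizing constant estimation over Matérn RKHS balls up to constant factors, at every temperature and noise level. It is the sum of the costs of ruling out one hidden peak and of measuring a constant shift. Our constants depend on the dimension, and we have not optimized running time. The exact dependence on the confidence level without noise also remains open.

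## References

- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
- M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 1967.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- X. Cai, C. T. Lam, and J. Scarlett. On average-case error bounds for kernel-based Bayesian quadrature. *TMLR*, 2023.
- X. Cai and J. Scarlett. Kernelized normalizing constant estimation: Bridging Bayesian quadrature and Bayesian optimization. *AAAI*, 2024. arXiv:2401.05716.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 1980.
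- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- R. Ge, H. Lee, and J. Lu. Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds. *STOC*, 2020.
- J. Haupt, R. Castro, and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory*, 2011.
- T. Helin, A. Stuart, A. Teckentrup, and K. Zygalakis. Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures. Preprint, 2023.
- D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237, 2023.
- M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.
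- M. Malloy and R. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*, 2014.
- E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- L. Plaskota. Worst case complexity of problems with random information noise. *Journal of Complexity*, 1996.
- J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.
- W. Wagner. Unbiased Monte Carlo evaluation of certain functional integrals. *Journal of Computational Physics*, 1987.
- Y. Wu, R. Thareja, P. Vepakomma, and F. Orabona. Offline and online KL-regularized RLHF under differential privacy. arXiv:2510.13512, 2025.
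- H. Zhao, C. Ye, W. Xiong, Q. Gu, and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460, 2025.

# Appendix

## A Useful Lemmas

**Lemma A.1 (Local approximation).** Inequality (3) holds for every cube $Q\subseteq D$.

*Proof.* The operator $I_Q$ fixes $\Pi$ and has norm $L$, which gives the first inequality.

The Bramble–Hilbert lemma holds for integer and fractional $s$ (Dupont and Scott, 1980). It states that $\inf_p\|h-p\|_{H^s}\le C|h|_{s,D}$, where $p$ ranges over polynomials of total degree less than $s$. These lie in $\Pi$. Since $s>d/2$, Sobolev embedding gives the same bound in the sup norm. Rescaling a cube of side $\ell$ to $D$ multiplies the seminorm by $\ell^{s-d/2}=|Q|^\theta$. This gives the second inequality. ∎

**Lemma A.2 (Subroutines).** Fit and Exp can be implemented with the guarantees in Section 3.2.

*Proof.* For $w>0$, an average of $\max\{1,\lceil\tau^2/w\rceil\}$ observations at one point has a centered sub-Gaussian error $\xi$ with variance proxy $w$. Hence $\mathbb E\xi^2\le w$ and $\mathbb Ee^{\xi^2/(4w)}\le\sqrt2$.

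For Fit, take $w=\eta^2/(4qL^2)$ and interpolate the averages at the $q$ nodes. Put $\zeta=L\max_i|\xi_i|/\eta$. Then $\zeta^2\le q^{-1}\sum_i\xi_i^2/(4w)$, and convexity gives $\mathbb Ee^{\zeta^2}\le\sqrt2$.

For Exp, take $w=\eta^2/4$. Draw $M\sim\mathrm{Poisson}(1)$ and independent averages $y_0,\dots,y_M$ at $x$. Return
$$
Y=e^{y_0}\prod_{i=1}^M(1+y_i-y_0).
$$
Let $z=g(x)-y_0$. Since $\mathbb E\,t^M=e^{t-1}$ for real $t$,
$$
\mathbb E[Y\mid y_0]=e^{y_0+z}=e^{g(x)},\qquad
\mathbb E[Y^2\mid y_0]\le e^{2y_0+(1+z)^2+w-1}=e^{2g(x)+z^2+w}.
$$
As $4w\le1$, Jensen's inequality gives $\mathbb Ee^{z^2}\le(\sqrt2)^{4w}\le e^{3w}$. Thus $\mathbb EY^2\le e^{2g(x)+\eta^2}$. ∎

**Lemma A.3 (Critical resolution).** The function $m(\varepsilon)$ is decreasing. If $\varepsilon\le\lambda$, then
$$
m\ge(\lambda/\varepsilon)^{1/(1+\theta)},\qquad \varepsilon\le a\le\varepsilon+\log m .
$$
For $\varepsilon=1$ we also have $a\ge\log m$.

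*Proof.* Equation (1) reads $F(m)=\lambda$, where $F(x)=x^\theta\log(1+(e^\varepsilon-1)x)$ increases in both $x$ and $\varepsilon$. For $x\ge1$, Bernoulli's inequality gives $F(x)\le\varepsilon x^{1+\theta}$. This proves the bound on $m$. The bounds on $a$ follow from $e^\varepsilon\le1+(e^\varepsilon-1)m\le me^\varepsilon$ and $e-1\ge1$. ∎

We choose $c_0$ last. By this lemma, we may assume that $m$ exceeds any given constant.

**Lemma A.4 (Two-point bound).** Let $g,g'$ have norm at most $\lambda$ and agree outside a set $R$. Suppose $\|g-g'\|_D\le h$ and $|\Lambda(g)-\Lambda(g')|>2\varepsilon$. Suppose that, under Gaussian noise, an algorithm has error at most $\varepsilon$ with probability $1-\delta$ on both, where $\delta\le1/8$. Then its expected number $n_R$ of queries in $R$ under $g$ satisfies
$$
n_R\ge\max\Big\{\frac34,\ \frac{2\tau^2}{3h^2}\log\frac1\delta\Big\}.
$$

*Proof.* The estimate yields a test between $g$ and $g'$ with both error probabilities at most $\delta$. The two runs can be coupled to agree until the first query in $R$. Hence $1-2\delta\le n_R$.

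If $\tau>0$, the chain rule bounds the KL divergence between the transcripts by $n_Rh^2/(2\tau^2)$. By the Bretagnolle–Huber inequality (see Tsybakov, 2009), the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore $\mathrm{KL}\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta$. ∎

## B Proofs of Section 4

### Proof of Theorem 4.1

**Step 1: The refined mesh.** The cubes split at depth $i$ do not overlap, and each has $P_1$-mass above $4^{\nu i}/n$. So there are at most $n4^{-\nu i}$ of them. The process therefore stops, and
$$
|\mathcal R|\le n+\frac{2^dn}{1-4^{-\nu}}.
$$
This proves the query bound.

A cube $R\in\mathcal R$ of depth $i$ has $P_1(R)\le4^{\nu i}/n$ and $|R|^{2\theta}\le v^{2\theta}4^{-\nu i}$. By (3),
$$
P_1(R)\,b(R)^2\le U^2\omega(R)/n . \tag{4}
$$

**Step 2: From $P_1$ to $P$.** Let $\zeta_Q$ and $\zeta_R'$ be the noise variables of the first and second fits. Define
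$$
S_1=\sum_{Q\in\mathcal P}P(Q)e^{\zeta_Q},\qquad
S_2=\sum_{Q\in\mathcal P}\omega(Q)e^{\zeta_Q},\qquad
S_3=\sum_{R\in\mathcal R}P(R)(\zeta_R')^2e^{2\zeta_R'} .
$$
In each sum, the weights total at most one and are determined before the corresponding fits. So each sum has expectation $O(1)$. By Markov's inequality, the event $\mathcal G=\{\max_iS_i\le C\}$ has probability at least $0.95$ for a suitable $C$.

On $Q\in\mathcal P$ we have $|g-g_1|\le u+\zeta_Q$. This gives $Z_1/Z\le e^uS_1$. For $R\subseteq Q$, it also gives
$$
P(R)\le e^{u+\zeta_Q}\frac{Z_1}{Z}P_1(R).
$$
Combining these with (4) and $\sum_{R\subseteq Q}\omega(R)\le\omega(Q)$, we get
$$
\sum_{R\in\mathcal R}P(R)\,b(R)^2\le\frac{U^2e^{2u}}{n}S_1S_2 . \tag{5}
$$

**Step 3: Second-order error.** Let $X=\mathbb E_P[\cosh(g-g_2)-1]$. For $x,y\ge0$, convexity gives
$$
\cosh(x+y)-1\le\tfrac12(\cosh2x+\cosh2y)-1=\sinh^2x+\sinh^2y\le x^2e^{2x}+y^2e^{2y}.
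$$
On $R\in\mathcal R$ we have $|g-g_2|\le b(R)+\eta\zeta_R'$, and $b(R)\le u$ by monotonicity. Using (5) and $\eta\le1$,
$$
X\le\rho S_1S_2+\eta^2S_3 .
$$

**Step 4: Variance.** Condition on both rounds of fits. The variables $V_j=Z_2Y_je^{-g_2(x_j)}/Z$ are independent, have mean one, and average to $\widehat Z/Z$. Moreover,
$$
\mathbb EV_j^2\le e^{\eta^2}\frac{Z_2}{Z^2}\int e^{2g-g_2}
=e^{\eta^2}\,\mathbb E_P[e^{g_2-g}]\,\mathbb E_P[e^{g-g_2}]
\le e^{\eta^2}(1+X)^2,
$$
where the last step is the AM–GM inequality. On $\mathcal G$ we have $X\lesssim\rho+\eta^2\le2$, so $\mathrm{Var}(V_j)\lesssim\rho+\eta^2$. Chebyshev's inequality, with failure probability $0.05$, completes the proof. ∎

### Proof of Corollary 4.2

Here $\varepsilon\le1$, so $e^\varepsilon-1\le2\varepsilon$. Let $n$ be the least power of $2^d$ with
$$
n\ge m\max\{1,\ 8C_1,\ (6C_0)^{1/\theta}\}.
$$
Run Algorithm 1 on the uniform partition into $n$ cubes, with $\eta^2=\varepsilon^2m$. By (3) we may take $u=U=C_0\lambda n^{-\theta}\le a/6$. Then
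$$
Ue^{2U}\le e^{3U}-1\le e^{a/2}-1\le\sqrt{1+2\varepsilon m}-1\le\varepsilon m .
$$
Hence $\rho\le\varepsilon^2m^2/n\le\eta^2\le1$. With probability $0.9$, Theorem 4.1 gives
$$
|\widehat Z/Z-1|^2\le2C_1\varepsilon^2m/n\le\varepsilon^2/4,
$$
which implies $\mathrm{Err}(\widehat Z)\le\varepsilon$. Here and below, a nonpositive $\widehat Z$ is replaced by $1$. The expected cost is $O(n+n\tau^2/\eta^2)=O(m+\tau^2/\varepsilon^2)$. ∎

### Proof of Theorem 4.4

**Step 1: The peaks.** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. For a cube $Q\subseteq D$, let $\varphi_Q$ be its rescaled copy. It equals one on the central subcube $Q^\circ$, which has volume $2^{-d}|Q|$. By scaling, there is $c_1\in(0,1]$ such that
$$
g_Q:=c_1\lambda|Q|^\theta\varphi_Q\quad\text{satisfies}\quad\|g_Q\|_{H^s}\le\lambda/2 .
$$

Let $\kappa=2^{d+2}$, and let $k$ be the largest power of $2^d$ with $k\le(c_1/\kappa)^{1/\theta}m$. Since $m$ is large, $1\le k\le m$ and $k\asymp m$. Partition $D$ into $k$ equal cubes. Each $g_Q$ has height $h=c_1\lambda k^{-\theta}\ge\kappa a$. Writing $\varepsilon'=e^\varepsilon-1$, we have
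$$
e^h-1\ge(1+\varepsilon'm)^\kappa-1\ge\tfrac\kappa2m\,(2\varepsilon'+\varepsilon'^2)=\tfrac\kappa2m\,(e^{2\varepsilon}-1).
$$
It follows that
$$
\int e^{g_Q}\ge1+2^{-d}(e^h-1)/k>e^{2\varepsilon}.
$$
So $\Lambda(g_Q)>2\varepsilon$, while $\Lambda(0)=0$.

**Step 2: Excluding the peaks.** Apply Lemma A.4 to $0$ and $g_Q$, with $R$ the interior of $Q$. Summing over the $k$ cubes gives
$$
T\gtrsim k+\frac{k\tau^2}{h^2}\log\frac1\delta\asymp m+\sigma^2m^{1+2\theta}\log\frac1\delta .
$$

**Step 3: A constant shift.** The constant function $3\varepsilon$ has norm $3\varepsilon\le\lambda$. Lemma A.4 with $R=D$ gives $T\gtrsim(\tau^2/\varepsilon^2)\log(1/\delta)$. ∎

### Proof of Theorem 4.5

Use Step 1 above with accuracy $1$. Then $k\asymp m_1$, $k\le m_1$, and $h\ge\kappa\log m_1$. The law of the design does not depend on $g$, so we can fix a cube $Q$ whose interior receives at most $T/k$ queries in expectation.

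Let $P$ be the Gibbs measure of $g_Q$. It is uniform on $Q^\circ$. Since $e^h\ge k$,
$$
P(Q^\circ)\ge\frac{2^{-d}e^h/k}{1+e^h/k}\ge2^{-d-1}.
$$
For any bounded $\psi$, Jensen's inequality gives $\Lambda(g_Q+\psi)-\Lambda(g_Q)\ge\mathbb E_P\psi$.

First take $\psi=2^{d+3}\varepsilon\varphi_Q$. Its height is at most $h$, so $\|g_Q+\psi\|_{H^s}\le\lambda$. Also $\mathbb E_P\psi\ge4\varepsilon$. Lemma A.4 gives $T/k\gtrsim\tau^2/\varepsilon^2$, which is the second term.

Next, let $k'$ be the largest power of $2^d$ with $k'\le c(k\lambda/\varepsilon)^{1/(1+\theta)}$, for a small constant $c$. We have $k'\ge2^dk$, because $\lambda k^{-\theta}/\varepsilon\ge\log m_1$ is large. Split $Q^\circ$ into cubes of volume $1/k'$. The interior of one of them, $R$, receives at most $2^dT/k'$ queries in expectation. For $\psi=g_R$ we again have $\|g_Q+\psi\|_{H^s}\le\lambda$, and for $c$ small enough,
$$
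\mathbb E_P\psi\ge c_1\lambda(k')^{-\theta}\cdot2^{-d-1}k/k'>2\varepsilon .
$$
Lemma A.4 gives $T\gtrsim k'$, which is the first term. ∎

## C Proofs of Section 5

### Proof of Lemma 5.1

**Step 1: Few cubes have a large correction.** For $Q$ of level $J-i$, let $\Delta(Q)=\|I_Qg-I_{Q^+}g\|_Q$. By (3) and the assumption on $t$,
$$
\Delta(Q)\le2b(Q^+)\le2t\,2^{\nu(i+1)}\sqrt{\omega(Q^+)} .
$$
Summing over this level gives $\sum_Q\Delta(Q)^2\lesssim4^{\nu i}t^2$. Call $Q$ *active* if $\Delta(Q)>t_i/4$. Level $J-i$ then has $O(2^{(2\nu+1/2)i})$ active cubes.

**Step 2: Correctness.** The statistic in test $j$ differs from $\Delta(Q)$ by at most $\eta(\zeta+\zeta')$, where $\zeta$ and $\zeta'$ come from the two fits. Since $\mathbb P(\zeta>x)\le2e^{-x^2}$, this difference exceeds $t_i/4$ with probability at most $4e^{-K(i+j)}$.

Every cube with $\Delta(Q)>t_i$ is active. The probability that some such cube is not flagged is therefore at most
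$$
C\sum_{i\ge0}\sum_{j\ge1}2^{(2\nu+1/2)i}e^{-K(i+j)}\le0.01
$$
for $K$ large enough. Suppose all of them are flagged, and let $Q$ be a cube of level $J_0$ containing no flagged cube. Telescoping the interpolants down to level $J$ gives
$$
\|g-I_Qg\|_Q\le t+\sum_{i\ge0}t_i\le8t .
$$
Hence $b(Q)\le8(1+L)t$. Cubes of level $J$ have $b(Q)\le t$ by (3).

**Step 3: Size of the partition.** For $K\ge3$, an inactive cube passes each test with conditional probability at most $1/2$. It is therefore flagged with probability at most $2^{-dJ}$. At most $2\cdot2^{dJ}$ cubes are tested. Including the active cubes, the expected number of flags is $O(2^{(2\nu+1/2)(J-J_0)})$. Each flag adds at most $2^{d(J-J_0)}$ cells, so $\mathbb E|\mathcal P|\le2^{dJ_0}+O(W)$.

**Step 4: Cost.** Measure cost in units of $1+\tau^2/t^2$. Test $j$ at level $J-i$ costs $O((i+j)2^{i/2})$. The expected cost of the inactive cubes is at most a constant times
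$$
\sum_{i\ge0}2^{d(J-i)}\sum_{j\ge1}2^{1-j}(i+j)2^{i/2}\lesssim2^{dJ}.
$$
The active cubes cost at most a constant times
$$
\sum_{i<J-J_0}2^{(2\nu+1/2)i}\cdot J^22^{i/2}\lesssim J^2W .
$$
Adding the two bounds proves the lemma. ∎

### Proof of Theorem 5.2

In each case we give an algorithm with expected cost $O(\Psi(\varepsilon))$ and success probability at least $0.89$. Stopping it at twenty times that cost bound leaves success probability at least $0.84$. The median of $O(\log(1/\delta))$ independent runs then proves the theorem.

**Case 1: $\varepsilon\le m^{-1/2}$.** This is Corollary 4.2.

**Case 2: $m^{-1/2}<\varepsilon\le1$.** Lemma A.3 gives $a\le2\log m$. Put $t=\log m/(8C_2)$. Let $J$ be the least level with $2^{dJ}\ge m$ and $C_0\lambda2^{-\nu J}\le t$. Since $\lambda=am^\theta$, we have $2^{dJ}\asymp m$. Let $J_0$ be the least level with $2^{dJ_0}\ge m/\log^2m$.

Run Algorithm 2. Both $J$ and $W$ are bounded by a fixed power of $\log m$. By Lemma 5.1, the expected cost is $O(m+m\tau^2/\log^2m)$, and $\mathbb E|\mathcal P|\lesssim m/\log^2m$.

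Now run Algorithm 1 on $\mathcal P$ with $\eta=1$ and $n=\max\{|\mathcal P|,\lceil8C_1/\varepsilon^2\rceil\}$. If screening succeeds, we may take
$$
u=\tfrac18\log m,\qquad v=\frac{\log^2m}{m},\qquad U\le2C_0(\log m)^{1+2\theta}.
$$
Since $n\ge m/\log^2m$ and $m$ is large,
$$
\rho\le4C_0^2(\log m)^{4+4\theta}m^{-1/2}\le1 .
$$
With conditional probability $0.9$, Theorem 4.1 gives $|\widehat Z/Z-1|^2\le2C_1/n\le\varepsilon^2/4$. Hence the error is at most $\varepsilon$.

The expected cost of this stage is $O((m/\log^2m+\varepsilon^{-2})(1+\tau^2))$. Since $\varepsilon^{-2}<m$ and $a\le2\log m$, both stages cost $O(\Psi(\varepsilon))$.

**Preparation for $\varepsilon>1$.** In this range $\lambda\ge1/c_0\ge3$. With $\gamma=\min\{\nu,1\}/2$, Sobolev embedding gives $|g(x)-g(y)|\lesssim\lambda|x-y|^\gamma$. So $g\ge\max g-O(1)$ on a set of volume $\Omega(\lambda^{-d/\gamma})$. Therefore, for some constant $C_3$,
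$$
\max g-\tfrac12C_3\log\lambda\le\Lambda(g)\le\max g . \tag{6}
$$

**Case 3: $1<\varepsilon\le C_3\log\lambda$.** Use the algorithm for accuracy $1$. Let $m_1$ and $a_1$ be the values of $m$ and $a$ at that accuracy. By Lemma A.3,
$$
a_1\ge\log m_1\ge\max\Big\{\log m,\ \frac{\log\lambda}{1+\theta}\Big\}.
$$
Thus $a\le\varepsilon+\log m\lesssim a_1$, and $m_1/m=(a/a_1)^{1/\theta}\lesssim1$. Also $a_1\le1+\log m_1$, so $\tau^2\lesssim\tau^2m_1/a_1^2$. Hence
$$
\Psi(1)\lesssim m_1+\sigma^2m_1^{1+2\theta}\lesssim\Psi(\varepsilon).
$$

**Case 4: $\varepsilon>\max\{1,C_3\log\lambda\}$.** By (6), it suffices to estimate $\max g$ within $\varepsilon/2$. Since $m^\theta=\lambda/a\le\lambda$, Lemma A.3 gives $a\asymp\varepsilon$.

Let $J$ be the least level with $2^{dJ}\ge m$ and $C_0\lambda2^{-\nu J}\le\varepsilon/4$. Then $2^{dJ}\asymp m$. For $Q$ of level $J$, put $\mu_Q=\max_{x\in Q}I_Qg(x)$. By (3), $|\max_Q\mu_Q-\max g|\le\varepsilon/4$.

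We apply median elimination, starting with all cubes of level $J$. In round $j=1,\dots,dJ$, set
$$
\varepsilon_j=\frac{\varepsilon}{40j^2},\qquad\eta_j=\frac{\varepsilon_j}{3j}.
$$
Score each surviving cube $Q$ by the maximum of $\mathrm{Fit}(Q,\eta_j)$ over $Q$, and keep the better half. Call a score *accurate* if it is within $\varepsilon_j$ of $\mu_Q$. Each score is inaccurate with probability at most $p_j=2e^{-9j^2}$.

By Markov's inequality, with probability at least $1-3p_j$, the survivor with the largest $\mu_Q$ has an accurate score and fewer than half of all scores are inaccurate. If that survivor is discarded, some kept cube has an accurate score at least as large. So the largest surviving $\mu_Q$ falls by at most $2\varepsilon_j$ in this round.

Score the last cube afresh with $\eta_1$, and output this score as $\log\widehat Z$. With probability at least $1-p_1-3\sum_jp_j\ge0.99$, it differs from $\max_Q\mu_Q$ by at most $\varepsilon_1+2\sum_j\varepsilon_j\le\varepsilon/4$. The cost is at most a constant times
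$$
\sum_{j\ge1}m2^{-j}\Big(1+\frac{j^6\tau^2}{\varepsilon^2}\Big)\lesssim m+\frac{m\tau^2}{a^2}\le\Psi(\varepsilon).
$$
This covers all cases. ∎

### Proof of Corollary 5.3

By (1), $m(\varepsilon)\le x$ if and only if $\varepsilon\ge E(x)$. For $\varepsilon\le c_0\lambda$, Theorems 4.4 and 5.2 give two implications:

- $N(\varepsilon,\delta)\le T$ holds if $m\le cr$ and $\varepsilon\ge C\lambda\sigma/\sqrt T$.
- $N(\varepsilon,\delta)\le T$ requires $m\le Cr$ and $\varepsilon\ge c\lambda\sigma/\sqrt T$.

For $x\ge1$ we have
$$
\lambda x^{-\theta}-\log x\le E(x)\le\lambda x^{-\theta}. \tag{7}
$$
Also $\sigma/\sqrt T\le r^{-\theta-1/2}$, with equality when $\sigma\ge T^{-\theta}$. The claimed upper bound is therefore $O(\lambda r^{-\theta})$, which is at most $c_0\lambda$ for large $r$. So both implications apply, and the two-sided bound follows.

For part 1, $\lambda x^{-\theta}=O(1)$ when $x\asymp r$, so $E(x)\asymp\lambda r^{-1-\theta}$. This equals $\lambda T^{-1-\theta}$ when $r=T$. When $r<T$, both $r^{-1-\theta}$ and $T^{-1-\theta}$ are at most $\sigma/\sqrt T$.

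Part 2 follows from (7).

For part 3, choose $c'$ so that $h=\lambda(cr)^{-\theta}\le\frac12\log r$. Then
$$
E(cr)\le\frac{he^h}{cr}\lesssim\lambda r^{-\theta-1/2}=\frac{\lambda\sigma}{\sqrt T},
$$
so the noise term determines both sides of the bound. ∎
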